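# *Research Note*

Claude

*Autonomous unpublished manuscript*

# Explaining Clauses from DNFs with Finitely Many Forbidden Patterns: A Dichotomy

## Abstract

We study propositional abduction when the query is a clause and the knowledge base is a DNF that avoids a fixed finite set of patterns. A pattern is itself a DNF, and it occurs in a formula if it can be obtained by removing terms and occurrences of literals. We show that every such restriction makes abduction either polynomial or NP-complete, and that one algorithm, based on local consistency, covers the whole polynomial side. The underlying result is a dichotomy for satisfiability under finitely many forbidden subgraphs of the signed incidence graph.

## 1. Introduction

In abduction one looks for assumptions that are consistent with a knowledge base and that, together with it, entail a query. For instance, with the knowledge base $(\neg a)\vee(\neg b)\vee(q)$, the assumption $a\wedge b$ explains the query $q$.

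For knowledge bases in disjunctive normal form (DNF), Zanuttini (2003) shows that deciding whether an explanation exists is NP-complete. He also shows that clauses can be explained in polynomial time over any class of DNFs that is stable under removal of occurrences of literals and has a polynomial tautology test.

We ask which classes these are. A class that is stable under removal of occurrences and of terms is determined by the *patterns* it forbids. Horn DNFs forbid the single term $(x\wedge y)$, 2DNFs forbid the terms with three literals, and read-twice DNFs forbid a variable shared by three terms. In general a pattern may spread over several terms and constrain both their signs and the way they meet. Such restrictions are covered neither by the classifications of constraint languages nor by those of unsigned incidence graphs.

We answer the question for clause queries and *every finite set of patterns*. If the class contains three simple devices that fit together (a gate, a fork and a link), abduction is NP-complete. Otherwise a fixed level of local consistency decides tautology in the class, and a best explanation can be found in polynomial time. By duality we get the same dichotomy for SAT, which to our knowledge is also new.

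Section 2 fixes notation, Section 3 states the problem and the theorem, and Section 4 relates them to earlier results. The algorithm is given in Section 5. Sections 6 and 7 prove the two sides of the dichotomy, Section 8 applies it to explicit classes, and Section 9 lists what remains open.

## 2. Preliminaries

A *clause* (resp. *term*) is a disjunction (resp. conjunction) of literals on distinct variables, and we treat it as a set. A CNF (resp. DNF) is a finite list of clauses (resp. terms), possibly with repeated or empty members. For a DNF $\Sigma$, the CNF given by De Morgan's laws is written $\neg\Sigma$. We mostly work with CNFs, and all definitions transfer to DNFs by negation.

The CNF $\phi|\ell$ is obtained from $\phi$ by removing the clauses that contain the literal $\ell$ and the occurrences of $\neg\ell$. A CNF is *minimally unsatisfiable* if it is unsatisfiable and its proper sublists are satisfiable. The *projection* of a formula onto some variables is obtained by quantifying the others existentially.

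The *vertices* of a CNF are its clauses and the variables occurring in it. Its *incidence graph* has one edge per occurrence of a variable in a clause, labelled with the sign of the occurrence. Paths and connectivity refer to this graph.

**Definition 1 (part, pattern)** *A* part *of a CNF $\phi$ is obtained by removing clauses and occurrences of literals. A* pattern *is a CNF with at least one clause. It* occurs *in $\phi$ if it equals a part of $\phi$ up to the names of the variables and the order of the clauses; signs must be preserved. A CNF is* $\mathcal F$-free *if no pattern in the set $\mathcal F$ occurs in it.*

We regard the vertices of a part of $\phi$ as vertices of $\phi$. Note that $\phi|\ell$ is a part of $\phi$.

**Definition 2 (wire)** *A* state *of $\phi$ is a clause of $\phi$ or a literal on a variable of $\phi$, so that each state lies on one vertex. Each occurrence $\ell\in C$ defines two arcs, $C\to\ell$ and $\neg\ell\to C$. A* wire *is a directed path of states lying on pairwise distinct vertices.*

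Put $\bar\ell=\neg\ell$ for literals and $\bar C=C$ for clauses. If $W=s_1\dots s_m$ is a wire, so is its *reverse* $\overline W=\bar s_m\dots\bar s_1$.

The *word* of a wire is obtained by writing $+$ or $-$ for each literal, according to its sign, and $\circ$ for each clause. All words below alternate between signs and $\circ$. If $W$ has word $w$, we write $\bar w$ for the word of $\overline W$. For a word $w$ of length at least two, $[w]$ denotes the CNF that consists of one wire with word $w$ and has no other edges. For instance, $[+\circ+\circ-]$ is $(\neg x\vee y)\wedge(\neg y\vee\neg z)$. Thus $[w]$ occurs in $\phi$ exactly when $\phi$ has a wire with word $w$.

**Lemma 1** *Let $x,y$ be literals on distinct variables. If $\psi\wedge x\wedge\neg y$ and $\psi\wedge\neg x\wedge y$ are satisfiable but $\psi\wedge x\wedge y$ is not, then the CNF $\psi$ has a wire from $x$ to $\neg y$.*

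**Proof** Let $m$ and $m'$ be models of the first two formulas, and let $D$ be the set of literals true in $m$ and false in $m'$. Let $X$ be the set of literals reachable from $x$ by directed paths whose literals all belong to $D$. Modify $m'$ by making the literals of $X$ true.

A clause can become false only if it contains $\neg\ell$ for some $\ell\in X$. Such a clause has a literal true in $m$. This literal is either true in $m'$, and then unchanged, or in $D$, and then in $X$. So the new assignment satisfies $\psi\wedge x$, and hence falsifies $y$. Therefore $\neg y\in X$. A shortest path witnessing this is a wire, because $D$ contains no opposite literals. □

## 3. The Model and the Dichotomy

We use Zanuttini's model of abduction, except that the signs of the assumptions may be restricted, as in the framework of Marquis (2000).

**Definition 3 (explanation)** *Let $\Sigma$ (the* knowledge base*) and $\alpha$ (the* query*) be satisfiable formulas, and let $H$ be a set of literals. An* explanation *is a set $E\subseteq H$ such that $\Sigma\wedge E$ is satisfiable and entails $\alpha$. It is a* best explanation *if no proper subset of it is an explanation.*

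The original model is the case where $H$ consists of all literals on a set of *abducible* variables.

We now define the criterion. First let $\mathcal F$ be a finite set of connected patterns, and let $r\ge2$ be the least even integer such that each of them has at most $r$ vertices. A word $w$ is *allowed* if $[w]$ is $\mathcal F$-free.

**Definition 4 (gate, fork, link)** *Let $u$ be a word of length $r$ that begins with a sign. A* $u$-gadget *is a CNF with three disjoint wires of word $u$, its* tails*, such that any further edge touching a tail touches it only at its last clause. The first literals $p_1,p_2,p_3$ of the tails are the* ports.

- *A* $u$-gate *is a $u$-gadget whose projection onto the variables of the ports is equivalent to $\neg p_1\vee\neg p_2\vee\neg p_3$.*
- *A* $u$-fork *is a $u$-gadget that consists of a wire from $p_1$ to some literal $\ell$ and of wires from $\ell$ to $\neg p_2$ and to $\neg p_3$. The three wires share only $\ell$, and there are no other edges.*
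- *A* $u$-link *is a CNF of the form $[\bar u\,w\,u]$.*

On its ports a fork expresses $(\neg p_1\vee\neg p_2)\wedge(\neg p_1\vee\neg p_3)$. A link is meant to be laid over two tails, with ports $p$ and $p'$, and it then adds the constraint $p\vee p'$.

**Definition 5 (permissive)** *A finite set $\mathcal F$ of connected patterns is* permissive *if, for some $u$, there are a $u$-gate, a $u$-fork and a $u$-link that are all $\mathcal F$-free. An arbitrary finite set of patterns is* permissive *if a permissive set can be obtained by selecting one connected component of each pattern.*

For instance, no 2CNF is a gate and no read-twice CNF is a fork. Horn CNFs provide all three devices, but never for the same $u$ (see Section 8).

**Theorem 1** *Let $\mathcal F$ be a finite set of patterns, and let $\mathcal D$ be the class of DNFs whose negation is $\mathcal F$-free.*

1. *If $\mathcal F$ is not permissive, satisfiability of $\mathcal F$-free CNFs is polynomial. Moreover, given $\Sigma\in\mathcal D$, a clause $\alpha$ and a set of literals $H$, one can compute a best explanation, or report that there is none, in polynomial time.*
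2. *If $\mathcal F$ is permissive, satisfiability of $\mathcal F$-free CNFs is NP-complete. So is the existence of an explanation for $\Sigma\in\mathcal D$ and a clause $\alpha$, even if $\alpha$ is a variable and the abducibles are all the other variables.*

## 4. Previous Work

Eiter and Gottlob (1995) established the complexity of propositional abduction in general. The classifications closest to Theorem 1 are of three kinds.

- **Languages.** Schaefer (1978) classifies satisfiability by the relations used. For abduction, Creignou and Zanuttini (2006) and Nordh and Zanuttini (2008) classify conjunctions of constraints, and Creignou, Schmidt and Thomas (2012) classify sets of connectives. These frameworks put no restriction on how variables are shared.
- **Unsigned graphs.** Lozin and Purcell (2013) study the boundary between easy and hard classes of incidence graphs for SAT. Dabrowski et al. (2025, Theorem 18) give a dichotomy for finitely defined classes of incidence graphs closed under an operation called self-intersection. Its polynomial cases have bounded clique-width, and those of the forbidden-subgraph framework of Johnson et al. (2022) have bounded treewidth. Since signs are ignored, Horn formulas and 2CNFs are not among the polynomial cases.
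- **Patterns.** Cohen et al. (2012) study forbidden patterns in binary constraint satisfaction, and Cooper and Escamocher (2012) classify the patterns with two constraints. Guzmán-Pro and Martin (2025) ask whether digraph homomorphism problems have a dichotomy when a subgraph is forbidden. Theorem 1 answers the analogous question for SAT.

We also borrow several ideas. The passages between abduction and satisfiability follow Zanuttini (2003, Propositions 3 and 4). Our consistency test is a form of bounded-width resolution (Atserias & Dalmau, 2008), adapted to long clauses as with asymmetric width (Beyersdorff & Kullmann, 2014). Wires are resolution paths (Van Gelder, 2011) without repeated vertices. Comparing a word with its reverse imitates the comparison of opposite literals by Aspvall, Plass and Tarjan (1979), and Claim (b) in Lemma 5 is modelled on the growth of blossoms (Edmonds, 1965).

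## 5. A General Algorithm

Fix $k\ge2$. For a CNF $\phi$, let $R_k(\phi)$ be the least family of sets of at most $k$ literals such that:

- every pair $\{x,\neg x\}$ belongs to $R_k(\phi)$;
- a set $\rho$ of at most $k$ literals belongs to $R_k(\phi)$ if $\phi$ has a clause $C$ such that, for every $\ell\in C$, the set $\rho\cup\{\ell\}$ includes a member of $R_k(\phi)$.

By induction, every member is inconsistent with $\phi$. We call $\phi$ *$k$-refutable* if $\emptyset\in R_k(\phi)$. Only literals on variables of $\phi$ take part in deriving $\emptyset$, so this can be tested in polynomial time for fixed $k$. The family can only grow when $k$ increases or clauses are added.

**Lemma 2** *Let $\phi$ be a CNF and $\ell$ a literal.*

1. *If $\phi|\ell$ is $k$-refutable, then $\{\ell\}\in R_{k+1}(\phi)$.*
2. *If $\{\ell\}\in R_k(\phi)$ and $\phi|\neg\ell$ is $k$-refutable, then $\phi$ is $k$-refutable.*
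3. *Let $\phi$ be unsatisfiable and let $Z$ be a set of vertices. If every unsatisfiable part of $\phi$ that avoids $Z$ is $k$-refutable, then $\phi$ is $(k+|Z|)$-refutable.*

**Proof** For (1), repeat the derivation in $\phi$, adding $\ell$ to each set obtained by the second rule. A restored occurrence of $\neg\ell$ is handled by the pair $\{\ell,\neg\ell\}$. For (2), repeat the derivation unchanged. A restored occurrence of $\ell$ is handled by the member $\{\ell\}$.

For (3) we use induction on $|Z|$, the case $Z=\emptyset$ being trivial. Take $v\in Z$, which we may assume to be a vertex of $\phi$. Let $L=\{v,\neg v\}$ if $v$ is a variable, and let $L$ be the set of literals of $v$ if it is a clause. For each $\ell\in L$, the part $\phi|\ell$ is unsatisfiable and avoids $v$, so it is $(k+|Z|-1)$-refutable by induction. We conclude by (1) and (2) if $v$ is a variable, and by (1) and the second rule if it is a clause. □

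Given a DNF $\Sigma$, a clause $\alpha$ and a set $H$, the algorithm is the following.

> **For** each term $t$ of $\Sigma$:
> 1. Let $H_t=\{\ell\in H\mid\neg\ell\notin t\}$.
> 2. **If** $H_t$ contains a literal $\ell$ of $\alpha$, minimize $\{\ell\}$ and **return** the result.
> 3. Let $\phi_t$ have the clause $\{\ell\in H_t\mid\neg\ell\in t'\}$ for each term $t'$ of $\Sigma$ that shares no literal with $\alpha$.
> 4. **If** $\phi_t$ is not $k$-refutable, compute a model of it, minimize the set of its true literals that belong to $H_t$, and **return** the result.
>
> **Return** "No explanation".

**Proposition 1** *Suppose that every unsatisfiable $\mathcal F$-free CNF is $k$-refutable. Then the algorithm is correct and polynomial on inputs for which $\neg\Sigma$ is $\mathcal F$-free.*

**Proof** Let $E\subseteq H$ contain no opposite literals. It is consistent with $\Sigma$ if and only if $E\subseteq H_t$ for some $t$. Moreover, $\Sigma\wedge E\models\alpha$ if and only if $E$ contains a literal of $\alpha$ or contradicts every term that shares no literal with $\alpha$. So if Step 2 does not apply, the explanations included in $H_t$ are its consistent subsets that meet every clause of $\phi_t$. One exists exactly when $\phi_t$ is satisfiable.

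The CNF $\phi_t$ and all its restrictions are parts of $\neg\Sigma$. Hence the test decides their satisfiability, and a model is found by fixing the variables one at a time. Minimization is the greedy procedure of Selman and Levesque (1990): drop each literal in turn if entailment survives, using the test just described. □

## 6. Polynomial Classes

We show that the hypothesis of Proposition 1 holds for some $k$ whenever $\mathcal F$ is not permissive. Until Proposition 3, $\mathcal F$ is a finite set of connected patterns and $r$ is as in Section 3.

### 6.1 Low Words

Suppose that two otherwise disjoint $\mathcal F$-free CNFs are glued along a path of $r$ vertices. Suppose also that the rest of the first is attached only to one end of the path, and the rest of the second only to the other end. Then the result is $\mathcal F$-free, since a connected subgraph with at most $r$ vertices cannot reach both rests. We call this operation *gluing*.

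For allowed words $u,v$ of length $r$, write $u\preceq v$ if some allowed word has prefix $u$ and suffix $v$, possibly overlapping. This relation is transitive by gluing, and $u\preceq v$ implies $\bar v\preceq\bar u$.

**Definition 6 (low, window)** *An allowed word $u$ of length $r$ is* low *if $u\preceq\bar u$ but not $\bar u\preceq u$. A* window *is a wire with exactly $r$ states. It is* low *if its word is low.*

In Horn CNFs, for instance, a chain of implications between variables is low when read from premises to conclusions. It can turn round at a negative clause, but it can never turn back.

If $v\preceq u$ and $u$ is low, then $v$ is low. Indeed $v\preceq u\preceq\bar u\preceq\bar v$, and $\bar v\preceq v$ would give $\bar u\preceq u$. Also, $u$ and $\bar u$ are never both low. So in an $\mathcal F$-free CNF:

- **(L1)** On any wire, a window that starts before a low window is low.
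- **(L2)** No wire begins with the reverse of a low window and ends with a low window.

### 6.2 Refuting a Literal

Let $\phi$ be $\mathcal F$-free. A *position* consists of a wire
$$Q=x_1C_1x_2\dots C_{i-1}x_i,$$
where the $x_j$ are literals, and of a minimal sublist $K$ of $\phi$ such that $K\wedge x_1\wedge\dots\wedge x_i$ is unsatisfiable. By minimality, no clause of $K$ contains any $x_j$. In particular no $C_j$ belongs to $K$, since $x_{j+1}\in C_j$.

The *boundary* of the position is the set $B$ of those $x_j$ such that $\neg x_j$ occurs in $K$. The next lemma shows that a large boundary supplies all three devices of Definition 4. Put $h=r/2$ and $k_0=h+2(h+1)2^h$.

**Lemma 3** *If $\mathcal F$ is not permissive and $Q$ has no low window, then $|B|\le k_0$.*

**Proof** Suppose $|B|>k_0$. For $j>h$, let $W_j=x_{j-h}C_{j-h}\dots x_{j-1}C_{j-1}$ be the window just before $x_j$. Classify the indices $j>h$ with $x_j\in B$ by the word of $W_j$ and by $j$ modulo $h+1$. There are at most $(h+1)2^h$ classes, so some class contains three indices $a<b<c$. The windows $W_a,W_b,W_c$ have the same word $u$, and the wires $W_ax_a$, $W_bx_b$, $W_cx_c$ are disjoint.

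*The gate.* Let $K'$ be obtained from $K$ by removing the occurrences of $\neg x_j$ for all $j\notin\{a,b,c\}$. It is unsatisfiable when $x_a,x_b,x_c$ are all true. It is satisfiable under every other assignment to these three literals. Indeed, if say $x_a$ is false, then some clause $C$ containing $\neg x_a$ is satisfied. By minimality of $K$, the clauses other than $C$ can be satisfied using only variables outside $Q$.

Add to $K'$ the three wires $W_jx_j$, keeping only their own edges. They are chains of implications from their first literals to $x_a,x_b,x_c$. The result is a $u$-gate. It is a part of $\phi$, so it is $\mathcal F$-free.

*The link.* Remove also the occurrences of $\neg x_b$ from $K'$. Lemma 1 then gives a wire $T$ from $x_a$ to $\neg x_c$ whose inner vertices are outside $Q$. The wire $W_aT\overline{W_c}$ has an allowed word $uw'\bar u$, so $u\preceq\bar u$. As $u$ is not low, $\bar u\preceq u$.

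The segment of $Q$ from the start of $W_a$ to the end of $W_b$ has an allowed word $uw''u$. Gluing it to a word witnessing $\bar u\preceq u$ gives an allowed word in which the prefix $\bar u$ and the suffix $u$ do not overlap. This is an $\mathcal F$-free $u$-link.

*The fork.* The same segment of $Q$ and the wire $T\overline{W_c}$ form a tree that branches only at $x_a$ and is a part of $\phi$. It begins with $W_a$, one branch ends with $\overline{W_c}$, and the other ends with $W_b$. Glue a fresh copy of $[uw'\bar u]$ along $W_b$. The result is an $\mathcal F$-free $u$-fork.

Thus $\mathcal F$ is permissive, a contradiction. □

**Lemma 4** *Suppose that $\mathcal F$ is not permissive. Let $\phi$ be $\mathcal F$-free and minimally unsatisfiable, and let $x$ be a literal on a variable of $\phi$. If no low window starts at $x$ and avoids the clauses containing $x$, then $\{x\}\in R_{k_0}(\phi)$.*

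**Proof** Consider the positions in which $x_1=x$, no $C_j$ contains $x$, and the last literal $x_i$ belongs to the boundary. By (L1) their wires have no low window, so their boundaries have at most $k_0$ elements. We show that each such boundary $B$ belongs to $R_{k_0}(\phi)$, by induction on the number of clauses in $K$.

Choose $C\in K$ containing $\neg x_i$, and let $\ell\in C$. If $\ell=\neg x_j$ for some $j$, then $x_j\in B$, so $B\cup\{\ell\}$ includes a pair of opposite literals.

Otherwise the variable of $\ell$ is outside $Q$, and $QC\ell$ is a wire. The list $K$ without $C$ is inconsistent with $x_1,\dots,x_i,\ell$. Let $K'$ be a minimal sublist of it with this property. By minimality of $K$, the list $K'$ is consistent with $x_1,\dots,x_i$, so $\neg\ell$ occurs in $K'$. Hence $(QC\ell,K')$ is a position of the kind considered. Its boundary is included in $B\cup\{\ell\}$, and it belongs to $R_{k_0}(\phi)$ by induction. The second rule, applied to $C$, now gives $B\in R_{k_0}(\phi)$.

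Finally, let $K$ be a minimal sublist of $\phi$ inconsistent with $x$. If $\neg x$ did not occur in $K$, then $K$ would be unsatisfiable and so equal to $\phi$, although it contains neither $x$ nor $\neg x$. So $(x,K)$ is a position of the kind considered, with boundary $\{x\}$. □

### 6.3 Closed Sets

Lemma 4 gives nothing when low windows start everywhere. We show that a bounded number of vertices is responsible for this situation.

**Definition 7 (closed set)** *A nonempty set $S$ of vertices of an $\mathcal F$-free CNF is* closed *if every state on $S$ starts a low window that lies inside $S$.*

Unions of closed sets are closed, and so are the connected components of a closed set. A closed set of a part of $\phi$ is closed in $\phi$.

**Lemma 5** *Let $\phi$ be $\mathcal F$-free and connected, and suppose that the set of all its vertices is closed. Then some set of at most $r+1$ vertices meets every closed set.*

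**Proof** We first establish three claims.

*(a) If a wire meets a closed set $S$ and ends with a low window $W$, then $W$ meets $S$.*

Otherwise the last state $s$ of the wire on $S$ comes before $W$. The state $\bar s$ starts a low window $W'$ inside $S$. Then $\overline{W'}$ ends with $s$, and continuing along the given wire yields a wire that contradicts (L2).

*(b) If $S\subseteq T$ are closed and $T$ is connected, then every state on $T$ starts a wire inside $T$ that ends on $S$.*

Let $U$ be maximal such that $S\subseteq U\subseteq T$ and every state on $U$ starts a wire inside $U$ that ends on $S$. Such a wire can be stopped at its first state on $S$ and prolonged by a low window inside $S$. So $U$ is closed, by (L1).

Suppose $U\ne T$. Each edge gives an arc in both directions, so there is an arc $s\to t_1$ with $s$ on $U$ and $t_1$ on $T\setminus U$. Let $W$ be a low window inside $T$ that starts at $t_1$. It meets $U$, since otherwise the wire $sW$ contradicts (a). Let $t_1,\dots,t_m$ be its states before its first state $s'$ on $U$. For each $j$, the wires
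$$t_j\dots t_m\,s'\qquad\text{and}\qquad\bar t_j\dots\bar t_1\,\bar s$$
meet $U$ only at their last states, and so can be prolonged inside $U$ to $S$. Hence the vertices of $t_1,\dots,t_m$ can be added to $U$, contrary to its maximality.

*(c) Every closed set is connected.*

Otherwise there are disjoint closed sets $S$ and $S'$. By (b), applied to the set of all vertices, some wire leads from $S'$ to $S$. Stop it at its first state on $S$ and prolong it by a low window inside $S$. This contradicts (a) for $S'$.

Now suppose that the lemma fails. For every set $Z$ of at most $r+1$ vertices, the union $S(Z)$ of the closed sets avoiding $Z$ is then nonempty, and hence closed. For a wire $P$, we write $S(P)$ when $Z$ is its set of vertices. We construct wires $P_1,P_2,\dots$ with at most $r$ states, such that each $P_i$ can be prolonged to a wire ending on $S(P_i)$. By (b), any single state can serve as $P_1$.

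Given $P_i$, let $Q_i$ be such a prolongation, stopped at its first state $y$ on $S(P_i)$. Let $P_{i+1}$ consist of the last $r$ states of $Q_i$, or of all of them if there are fewer. Let $Z$ consist of the vertices of $P_i$ and the vertex of $y$. Then $S(Z)\subseteq S(P_i)$. Since $y$ is the only state of $P_{i+1}$ on $S(P_i)$, the set $S(Z)$ avoids $P_{i+1}$, so $S(Z)\subseteq S(P_{i+1})$. By (b) and (c), a wire inside $S(P_i)$ leads from $y$ to $S(Z)$. It prolongs $P_{i+1}$ as required.

The lengths of the $P_i$ increase until they reach $r$. So for $i\ge r$ the wire $P_i$ is a window. It is low by (L1), because $Q_i$ can be prolonged by a low window inside $S(P_i)$.

Fix $i\ge r$. The set $S(P_i)$ meets $P_{i+1}$. If it meets $P_j$ for some $j>i$, then it meets $Q_j$, and so it meets $P_{j+1}$ by (a). Thus it meets every $P_j$ with $j>i$, while it avoids $P_i$. The windows $P_r,P_{r+1},\dots$ are therefore pairwise distinct, which is impossible in a finite formula. □

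### 6.4 Completeness of the Test

**Proposition 2** *If $\mathcal F$ is a finite set of connected patterns that is not permissive, then every unsatisfiable $\mathcal F$-free CNF is $(k_0+r+1)$-refutable.*

**Proof** We prove simultaneously that such a CNF $\phi$ is $k_0$-refutable if it has no closed set. We use induction on the number of vertices. Passing to a sublist, we may assume that $\phi$ is minimally unsatisfiable, and hence connected. We may also assume that it has no empty clause, since otherwise both claims are immediate.

Suppose first that the set of all vertices is not closed, so that some state starts no low window. If this state is a literal, call it $x$. If it is a clause $C$, let $x$ be any literal of $C$. In the latter case no low window starts at $x$ and avoids $C$, since prefixing it with $C$ would give a low window starting at $C$, by (L1). In both cases Lemma 4 gives $\{x\}\in R_{k_0}(\phi)$. The part $\phi|\neg x$ is unsatisfiable, has fewer vertices, and has no closed set if $\phi$ has none. Both claims follow by induction and Lemma 2(2).

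Suppose now that the set of all vertices is closed, and let $Z$ be given by Lemma 5. A part of $\phi$ that avoids $Z$ has fewer vertices and no closed set. If it is unsatisfiable, it is $k_0$-refutable by induction. Lemma 2(3) concludes. □

**Proposition 3** *Let $\mathcal F$ be any finite set of patterns that is not permissive, with $N$ vertices in total. There is $k=2^{O(N)}$ such that every unsatisfiable $\mathcal F$-free CNF is $k$-refutable.*

**Proof** Let $\phi$ be unsatisfiable and $\mathcal F$-free. For each $P\in\mathcal F$, look successively for vertex-disjoint occurrences in $\phi$ of the components of $P$. This must fail at some component, which we select. Let $\mathcal G$ be the set of selected components, and let $Z$ be the set of all vertices used before the failures.

Then $|Z|\le N$, and every part of $\phi$ that avoids $Z$ is $\mathcal G$-free. The set $\mathcal G$ is not permissive, and its parameter $r$ is at most $N+1$. Proposition 2 and Lemma 2(3) give the result. □

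Propositions 1 and 3 prove the first half of Theorem 1.

## 7. Hard Classes

**Proposition 4** *If $\mathcal F$ is a permissive finite set of patterns, both problems in the second half of Theorem 1 are NP-complete.*

**Proof** Membership in NP is clear, using the test in the proof of Proposition 1 for abduction. A CNF that avoids one component of a pattern avoids the pattern, so we may assume that the patterns are connected. Fix an $\mathcal F$-free $u$-gate, $u$-fork and $u$-link $[\bar uwu]$.

Satisfiability is NP-complete for CNFs $\chi$ in which clauses have at most three literals and every variable occurs exactly three times, with both signs. To see this, duplicate the clauses of a 3CNF and replace the occurrences of each variable by new variables joined in a cycle of implications (Tovey, 1984). From such a $\chi$ we build a CNF $\phi$ as follows.

- For each variable, take a copy of the fork. Assign $p_1$ to the occurrence whose sign appears once, and $p_2,p_3$ to the other two.
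- For each clause, take a copy of the gate and assign a port to each of its occurrences. Make any spare port true with a unit clause.
- For each occurrence, lay a copy of the link over the two tails assigned to it.

A connected subgraph of $\phi$ with at most $r$ vertices that contains a non-tail vertex of a gadget lies inside that gadget. Any other such subgraph lies inside a copy of $[\bar uwu]$ or of $[\circ\,u]$, and the latter occurs in the former. Hence $\phi$ is $\mathcal F$-free.

Given a model of $\chi$, make the fork port of each occurrence true exactly when its literal is true, and give its gate port the opposite value. This extends to a model of $\phi$. Conversely, in a model of $\phi$ each gate has a false port. This port is not spare, so the fork port linked to it is true. The forks ensure that the literals so chosen are consistent, and they satisfy $\chi$.

For abduction, let $q$ be a new variable. The CNF $\phi\wedge(\neg q)$ is $\mathcal F$-free, because the patterns are connected and $(\neg q)$ occurs in the fork. Take $\Sigma=\neg\phi\vee(q)$ and $\alpha=q$, with the variables of $\phi$ as abducibles. The explanations are the consistent sets of abducible literals that entail $\phi$, so one exists exactly when $\phi$ is satisfiable. □

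This completes the proof of Theorem 1.

## 8. Explicit Classes

The proofs in this section concern the negated formulas, and they use the following observation. If a set of connected patterns is permissive, its fork gives an allowed word $uw'\bar u$. Gluing it alternately with the link shows that $(uw'\bar uw)^nu$ is allowed for all $n$. Both signs appear in the repeated block. Therefore:

**(∗)** Each of $+\circ-$ and $-\circ+$ appears in allowed words with arbitrarily many letters on both sides.

An *arm of length $s$* at a vertex $v$ is the path traced by a wire that starts on $v$ and has $s$ further states. Arms are *disjoint* if they share only $v$. For $s=1$, the three conditions below define the Horn DNFs, the DNFs in which every variable with both signs occurs only twice, and the 2DNFs. Larger values of $s$ tolerate any number of violations, provided that each of them is local.

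**Proposition 5** *Fix $s\ge1$. Abduction with clause queries is polynomial for:*

1. *the DNFs in which no term has two disjoint arms of length $s$ that start with positive occurrences;*
2. *the DNFs in which no variable has three disjoint arms of length $s$ whose first edges include both signs.*

*For $s\ge3$, it is NP-complete for:*

3. *the DNFs in which no term has three disjoint arms of length $s$.*

**Proof** Each class is defined by finitely many connected patterns, and $r>s$. The first class violates (∗), and the second contains no fork.

The third class contains every fork and link, since their clauses have at most two literals. For a gate, take $u=(+\circ)^{r/2}$, three tails that imply variables $z_1,z_2,z_3$, and the clauses
$$\begin{aligned}
&(\neg z_1\vee y_2\vee y_3),\quad(\neg z_2\vee y_1\vee y_3),\quad(\neg z_3\vee y_1\vee y_2),\\
&(\neg y_1\vee\neg y_2),\quad(\neg y_1\vee\neg y_3),\quad(\neg y_2\vee\neg y_3).
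\end{aligned}$$
If all the $z_i$ are true, the first row requires two true $y_j$, which the second row forbids. If $z_i$ is false, making $y_i$ true and the other $y_j$ false satisfies both rows. So this is a gate.

Three disjoint arms at the first clause would include one through $y_2$ and one through $y_3$. Each of these two must continue through a clause of the second row and then through $y_1$, so they meet. The other two clauses of the first row are symmetric. □

Item 3 shows why Definition 4 must allow gates with cycles: the obvious gate, one clause fed by three long wires, is forbidden, and yet the class is hard.

For a single connected pattern the classification is fully explicit.

**Proposition 6** *Let $P$ be a connected DNF pattern. Abduction with clause queries is polynomial for the $P$-free DNFs if $P$ occurs in*
$$(x\wedge y)\vee(\neg x)\vee(\neg y)\qquad\text{or in}\qquad(\neg x\wedge\neg y)\vee(x)\vee(y),$$
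*and it is NP-complete otherwise.*

**Proof** The negations of the two displayed formulas are $[\circ+\circ-\circ]$ and $[\circ-\circ+\circ]$. So the polynomial cases follow from (∗).

For any other $P$, we exhibit three devices that avoid $\neg P$. First let the signs of $u$ alternate. Use the link $[\bar u\circ u]$, a fork whose wires have alternating signs, and a gate made of one clause with three literals of equal sign, fed by wires with alternating signs. These are trees, and no clause in them contains both signs. By adjusting the lengths of the wires, we can choose freely the sign of the ternary clause and the sign repeated at the centre of the fork.

A suitable choice avoids $\neg P$ if it has a cycle, a clause with at least three literals, a variable with two occurrences of equal sign, or a clause containing both signs. In the remaining case $\neg P=[v]$ for a word $v$ with alternating signs. As $P$ occurs in neither displayed formula, $v$ changes sign at least twice. Now take $u=(+\circ)^{r/2}$ and the link $[\bar u\circ u]$, and build the gate and the fork from implications between variables and negative clauses. No wire in these three devices changes sign twice. □

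## 9. Discussion and Perspectives

For clause queries, Theorem 1 classifies every class of DNFs defined by finitely many forbidden patterns. Three consequences are worth recording.

- None of these classes has intermediate complexity, for abduction or for the dual satisfiability problem.
- Unless P = NP, none of the polynomial ones needs more than local consistency, at a level that depends only on the total size of the patterns.
- Restricting the signs of the assumptions does not move the border.

Several questions remain. Definition 4 puts no bound on the size of a gate, and we do not know whether permissiveness is decidable from $\mathcal F$. Our level of consistency is exponential in the size of the patterns, and a polynomial level might suffice. Classes that need infinitely many patterns, such as the Horn-renamable DNFs, lie outside the theorem. Finally, Zanuttini (2003, Proposition 5) obtains polynomial cases with CNF queries by restricting the knowledge base and the query together. It would be natural to forbid patterns in both and to classify the resulting pairs.
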